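# Minimax Regret under the Bernstein Condition in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fast regret rates that Squint and MetaGrad attain under the Bernstein condition with exponent $\kappa$, and we find the minimax rates up to universal constants. For online convex optimization with $0<\kappa<1$, MetaGrad's rate $(d\ln T)^{\frac1{2-\kappa}}T^{\frac{1-\kappa}{2-\kappa}}$ is optimal for large $T$, logarithm included, already for independent losses. For i.i.d. losses the logarithm can be removed. The known dependence on the confidence level is not optimal: the correct power of $\ln\frac1\delta$ is $\frac{\kappa}{4-2\kappa}$ rather than $\frac1{2-\kappa}$. The minimax rates are attained by algorithms that do not know the Bernstein parameters and that keep their adversarial guarantees.

## 1 Introduction

We consider two full-information problems, the Hedge setting and online convex optimization (OCO). In both, an adversary can force regret of order $\sqrt T$ in $T$ rounds, while stochastic losses often allow much less.

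Second-order regret bounds let one algorithm serve both cases. Gaillard, Stoltz and van Erven (2014) showed this for experts whose expected losses are separated by a gap. Koolen, Grünwald and van Erven (2016) extended it to the Bernstein condition (Bartlett and Mendelson, 2006) with any exponent $\kappa\in[0,1]$. They proved that, with probability at least $1-\delta$, the regret is
$$O\Big(\big(K_T+\ln\tfrac1\delta\big)^{\frac1{2-\kappa}}\,T^{\frac{1-\kappa}{2-\kappa}}\Big),\tag{1}$$
and that the same bound without $\ln\frac1\delta$ holds in expectation. Here $K_T$ is the complexity term of Squint or MetaGrad. Their losses need not be i.i.d., as long as one predictor is conditionally optimal in every round.

Lower bounds from statistical learning account for the power of $T$ in (1) (Tsybakov, 2004; Massart and Nédélec, 2006; Audibert, 2009). For $\kappa=1$, lower bounds for curved losses account for the factor $\ln T$ in MetaGrad's $K_T=O(d\ln T)$ (Vovk, 2001; Hazan and Kale, 2014). That logarithm is a harmonic sum of estimation errors, and the corresponding sum has no logarithm when $\kappa<1$.

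Here we ask how much of (1) is necessary. We determine the minimax regret jointly in the horizon, the dimension, both Bernstein parameters and the confidence level (Theorem 2). For $0<\kappa<1$ the logarithm is necessary, but no i.i.d. example can show this, because i.i.d. losses admit a strictly faster rate. The confidence term can be improved polynomially, and Squint and MetaGrad themselves achieve the improvement (Theorem 3).

Section 2 fixes the settings and states the results. Section 3 constructs the hard environments, and Section 4 contains the proofs, with some calculations deferred to the appendices.

## 2 Setup

### 2.1 Hedge Setting

In round $t$ the learner picks a probability vector $w_t$ on a finite or countable set of experts, and then observes losses $\ell_t^k\in[0,1]$. The regret to expert $k$ is $R_T^k=\sum_{t\le T}(\langle w_t,\ell_t\rangle-\ell_t^k)$, and $V_T^k$ is the sum of the squares of the same terms. With prior $\pi$, Squint (Koolen and van Erven, 2015) satisfies
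$$R_T^k\le\sqrt{V_T^kK_T}+K_T,\qquad K_T=O(-\ln\pi^k+\ln\ln T).\tag{2}$$
With $N$ experts, AdaHedge (de Rooij et al., 2014, Theorem 6) satisfies, for every $k$,
$$R_T^k\le2\sqrt{\ln N\sum\nolimits_t\operatorname{Var}_{i\sim w_t}(\ell_t^i)}+\tfrac43\ln N+2.\tag{3}$$

### 2.2 Online Convex Optimization (OCO)

The learner picks $w_t$ in a compact convex set $\mathcal U\subset\mathbb R^d$ of diameter at most $1$. It then observes a convex function $\ell_t$ on $\mathcal U$, with subgradients $\nabla\ell_t(u)$ of norm at most $1$. By convexity,
$$R_T^u:=\sum_t\big(\ell_t(w_t)-\ell_t(u)\big)\ \le\ \tilde R_T^u:=\sum_t\langle w_t-u,\nabla\ell_t(w_t)\rangle .$$
Let $V_T^u$ be the sum of the squares of the terms of $\tilde R_T^u$. MetaGrad (van Erven and Koolen, 2016) satisfies
$$\tilde R_T^u\le\sqrt{V_T^uK_T}+K_T,\qquad K_T=O(d\ln T).\tag{4}$$

### 2.3 Stochastic Assumptions and Minimax Regret

Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds. An *environment* is a distribution on loss sequences together with a predictor $f^*$ (an expert $k^*$ or a point $u^*$) that minimizes the conditional expected loss in every round. As in Koolen et al. (2016), the excess losses are
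$$x_t^k=\ell_t^k-\ell_t^{k^*}\quad\text{(Hedge)},\qquad x_t^u=\langle u-u^*,\nabla\ell_t(u)\rangle\quad\text{(OCO)}.$$

**Condition 1.** An environment is *$(B,\kappa)$-Bernstein* if, almost surely, $\mathbb E_{t-1}[(x_t^f)^2]\le B\,(\mathbb E_{t-1}[x_t^f])^\kappa$ for all predictors $f$ and rounds $t$.

Throughout, $B\ge1$, $\kappa\in[0,1]$ and $0^0=1$. The *minimax expected regret* is the infimum over learners of the supremum of $\mathbb E[R_T^{f^*}]$ over these environments. The *minimax $\delta$-quantile* is the infimum of all $r$ for which some learner has $\mathbb P(R_T^{f^*}>r)\le\delta$ in each of them. Learners may randomize and may know all parameters. In OCO we take the worst domain $\mathcal U$.

### 2.4 Main Result

Put $L=0$ in statements about expectations and $L=\ln\frac1\delta$ in statements about quantiles. For $K>0$ define
$$\Psi_L(K)=B^{\frac1{2-\kappa}}\sqrt K\,(K+L)^{\frac\kappa{4-2\kappa}}\,T^{\frac{1-\kappa}{2-\kappa}},\qquad \Lambda_L=1+\max\Big\{0,\ \ln\frac{\sqrt T}{\Psi_L(d)}\Big\}.$$
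In particular $\Psi_0(K)=(BK)^{\frac1{2-\kappa}}T^{\frac{1-\kappa}{2-\kappa}}$ is the usual fast rate.

**Theorem 2.** *There is a universal $\delta_0>0$ such that the following hold up to universal constant factors, for all $T\ge1$, $B\ge1$, $\kappa\in[0,1]$ and $\delta\in(0,\delta_0]$.*

*(a) In the Hedge setting with $2\le N\le e^T$ experts, the minimax expected regret and the minimax $\delta$-quantile are*
$$\min\big\{\sqrt{T\ln N},\ \Psi_L(\ln N)\big\}.$$
*The lower bounds hold for i.i.d. losses.*

*(b) In OCO, the minimax expected regret (for $d\ge1$) and the minimax $\delta$-quantile (for $d\ge2$) are*
$$\min\big\{\sqrt T,\ \Psi_L(d\Lambda_L)\big\}.$$
*The lower bounds hold for independent losses.*

*(c) In OCO restricted to i.i.d. losses, the minimax expected regret is*
$$\min\Big\{\sqrt T,\ \Psi_0\Big(d\min\Big\{\Lambda_0,\frac1{1-\kappa}\Big\}\Big)\Big\}.$$

*AdaHedge attains (a). A single learner, given only $\mathcal U$ and $T$, attains (b) and (c) and has regret $O(\sqrt T)$ on every sequence. The upper bounds hold for all $d\geq1$ and all $\delta\in(0,1)$.*

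For fixed $d$, $B$ and $\kappa>0$ we have $\Lambda_0\sim\frac\kappa{4-2\kappa}\ln T$. The minimax expected regret in OCO therefore grows as follows.

| Losses | $\kappa=0$ | $0<\kappa<1$ | $\kappa=1$ |
|---|---|---|---|
| i.i.d. | $\sqrt T$ | $T^{\frac{1-\kappa}{2-\kappa}}$ | $\ln T$ |
| independent, or arbitrarily dependent | $\sqrt T$ | $(\ln T)^{\frac1{2-\kappa}}\,T^{\frac{1-\kappa}{2-\kappa}}$ | $\ln T$ |

The rows agree at the two classical endpoints and differ everywhere in between. The extra factor comes from letting the distribution change. Dependence adds no further cost.

The improved confidence term requires no new algorithm.

**Theorem 3.** *Suppose a learner satisfies (2) or (4) against $f^*$ with a deterministic $K_T\ge1$. Under Condition 1, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_T^{f^*}\le37\,B^{\frac1{2-\kappa}}\sqrt{K_T}\,\big(K_T+\ln\tfrac1\delta\big)^{\frac\kappa{4-2\kappa}}\,T^{\frac{1-\kappa}{2-\kappa}}.$$

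For example, let $\kappa=1$ and $\delta=e^{-\sqrt T}$. Then (1) gives $\sqrt T$, which is no better than the adversarial guarantee. The correct order is $T^{1/4}$, up to logarithms.

The closest earlier work on tails is by Mourtada and Gaïffas (2019, Section 3). Under a gap $\Delta$ they obtain a confidence term $\sqrt{\ln N\ln(1/\delta)}/\Delta$ for Hedge with a decreasing learning rate, and they prove a lower bound of order $(\ln N)/\Delta$ in expectation. They also show that this algorithm does not adapt to the Bernstein condition. Wintenberger (2021) gives fast rates for dependent losses that are linear in $\ln\frac1\delta$. These concern the sum of conditional excess risks, a different quantity from the realized regret studied here and in (1).

Batch bounds without logarithms are known for exp-concave losses (Koren and Levy, 2015) and from PAC-Bayesian localization (Catoni, 2007; Mourtada, Vaškevičius and Zhivotovskiy, 2023). Our upper bound in (c) uses localization. Part (b) shows that no method can remove the logarithm once the losses are not identically distributed.

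## 3 Examples

Each example has a hidden parameter $\theta$, an amplitude $a>0$ and a bias $\epsilon\in(0,\frac12]$. Given $\theta$, the rounds are independent. Round $t$ uses an index $i_t$, uniform on $\{1,\dots,p\}$, and one or two random signs. We write $\mathbb P_\epsilon$ and $\mathbb E_\epsilon$ for the joint law of $\theta$, the indices, the signs and the learner's random seed. A lower bound under $\mathbb P_\epsilon$ also holds for at least one fixed $\theta$.

### 3.1 Hedge Setting: Biased Signs

This is the standard hypercube construction, as used by Massart and Nédélec (2006). Label the experts by vectors $k\in\{\pm1\}^p$, using each label at least once. Let $\theta$ be uniform on $\{\pm1\}^p$. Given $i_t$, draw a sign $\xi_t$ with mean $\epsilon\theta^{i_t}$, and set
$$\ell_t^k=\tfrac12\big(1-a\,\xi_tk^{i_t}\big),\qquad a\le1 .$$

**Lemma 4.** *If $a^{2-\kappa}\le B\epsilon^\kappa$, then for each $\theta$ the environment is $(B,\kappa)$-Bernstein with $k^*=\theta$. For any $a\le1$, if $\epsilon=\frac12\sqrt{p/T}$, every learner has $\mathbb E_\epsilon[R_T^\theta]\ge a\sqrt{Tp}/24$.*

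*Proof.* Suppose $k$ and $\theta$ differ in a fraction $\phi$ of the coordinates. Then $x_t^k$ has mean $a\epsilon\phi$ and second moment $a^2\phi\le B(a\epsilon\phi)^\kappa$.

Let $\bar w_t\in[-1,1]^p$ be the mean label under $w_t$. The regret in round $t$ is $\frac a2\xi_t(\theta^{i_t}-\bar w_t^{i_t})$, with conditional mean $\frac{a\epsilon}{2p}\sum_i(1-\theta^i\bar w_t^i)$. Flipping $\theta^i$ changes the law of the data by Kullback–Leibler divergence at most $\frac Tp\cdot\frac{4\epsilon^2}{1-\epsilon^2}\le\frac43$. Pinsker's inequality gives $\mathbb E_\epsilon[\theta^i\bar w_t^i]\le\sqrt{2/3}\le\frac56$. So the expected regret is at least $a\epsilon T/12$. ∎

### 3.2 OCO: Zooming In

For a fixed convex risk, moving halfway to $u^*$ at least halves the excess risk. An environment that changes over time can compensate by magnifying the loss around $u^*$ whenever the learner has found one more binary digit. The Lipschitz constraint limits the total magnification. When $\kappa>0$ the relevant amplitude is polynomially small in $T$, which leaves room for order $\ln T$ digits, all equally expensive.

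The *flat* version has domain $\mathcal U=\{\omega\in\mathbb R^p:\|\omega\|\le\frac14\}$. For a point $u=\omega$ we write $h=\|\omega\|^2$.

Let $\theta$ be uniform on the cube $Q_1=\frac1{4\sqrt p}[-1,1]^p$. Split $Q_j$ into $2^p$ equal subcubes and let $Q_{j+1}$ be the one containing $\theta$. The cube $Q_j$ has center $\mu_j$ and circumradius $r_j=2^{-j-1}$. Define
$$z_j(u)=\frac{\sqrt p\,(\omega-\mu_j)}{r_j},\qquad \tau_j(u)=\frac{h-2\langle\mu_j,\omega\rangle+\|\mu_j\|^2}{r_j^2}.$$
The optimal point will be $u^*=\theta$, and $z_j(u^*)\in[-1,1]^p$.

Fix an integer $1\le J\le T$ and let $n=\lceil T/J\rceil$. Stage $j\le J$ consists of the rounds $t\le T$ with $(j-1)n<t\le jn$. In such a round, given $i_t$, draw a sign $\xi_t$ with mean $\epsilon z_j^{i_t}(u^*)$. Put $\zeta_t=\epsilon$ and
$$\ell_t(u)=a\Big(\tfrac12\zeta_t\,\tau_j(u)-\xi_t\,z_j^{i_t}(u)\Big)+2a\sqrt p\,\big(\tau_j(u)-1\big)_+ .\tag{5}$$
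This function is convex. Its last term maintains the Bernstein condition far from $Q_j$, where the magnified noise is large. For $J=1$ the losses are i.i.d. given $\theta$.

### 3.3 OCO: Lifting to a Paraboloid

For tail bounds we need an environment with a large bias to imitate, with probability $\delta$, one with a small bias. The flat version cannot do this, because the curvature of every loss reveals $\epsilon$. We remove the curvature with the paraboloid lifting familiar from computational geometry.

The *lifted* version has
$$\mathcal U=\big\{(\omega,h)\in\mathbb R^{p+1}:\|\omega\|^2\le h\le\tfrac1{16}\big\},\qquad u^*=(\theta,\|\theta\|^2).$$
We keep the formulas for $z_j$, $\tau_j$ and $\ell_t$, but now $\zeta_t$ is an independent *sign* with mean $\epsilon$. Since $\tau_j$ has become affine, (5) is convex for either sign. The bias now enters only through the probabilities of the signs.

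Both domains have diameter less than $1$. The next two lemmas hold for both versions and are proved in Appendices A and B.

**Lemma 5.** *Suppose that*
$$4^Ja\sqrt p\le\tfrac1{200}\qquad\text{and}\qquad a^{2-\kappa}\le\tfrac1{1000}B\epsilon^\kappa.\tag{6}$$
*Then for each $\theta$ the subgradients of (5) have norm at most $\frac18$, and the environment is $(B,\kappa)$-Bernstein with optimal point $u^*$.*

**Lemma 6.** *Let $t$ be in stage $j$. Let $w_t\in\mathcal U$ be any function of $Q_j$, the earlier indices and signs, and the seed. Whether or not (6) holds,*
$$\mathbb E_\epsilon\big[\ell_t(w_t)-\ell_t(u^*)\big]\ \ge\ \frac{a\epsilon}{40\,\big(1+\epsilon^2\min\{t-1,n\}/p\big)} .$$

This covers every learner, since $Q_j$ and the earlier indices and signs determine all earlier losses.

## 4 Proof of Main Result

We first prove the upper bounds, starting from a lemma that controls the second-order term. We then turn lower bounds in expectation into tail bounds, and tune the examples.

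### 4.1 Notation

Let $\beta=\frac\kappa{2-\kappa}\in[0,1]$, and drop the subscript $L$ where convenient. Then
$$\Psi(K)=\sqrt{TK\,v(K)},\qquad v(K)=B^{\frac2{2-\kappa}}\Big(\frac{K+L}T\Big)^\beta .$$
We use three facts.

- **(F1)** $\Psi$ is increasing, and $\Psi(xK)\le x\Psi(K)$ for $x\ge1$.
- **(F2)** If $K+L\ge T$, then $\Psi(K)\ge\sqrt{TK}$.
- **(F3)** If $\Lambda>1$, then $\Psi(d)=e^{1-\Lambda}\sqrt T$ and $T\ge de^{2(\Lambda-1)}\ge d\Lambda$.

The first two follow from the formula. For (F3), note that $1>e^{2-2\Lambda}=d\,v(d)\ge(d/T)^\beta$. This forces $d<T$, and then $(d/T)^\beta\ge d/T$.

### 4.2 A Tail Bound for the Second-order Term

The next lemma uses an exponential inequality of the kind in Koolen et al. (2016). They use learning rates of the same order in that inequality and in the regret bound. The improvement comes from taking the first much larger than the second when $L\gg K$.

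**Lemma 7.** *Let $(x_t,s_t)$ be adapted, with $x_t^2\le s_t\le1$, $m_t:=\mathbb E_{t-1}[x_t]\ge0$ and $\mathbb E_{t-1}[s_t]\le Bm_t^\kappa$. Put $R=\sum_tx_t$ and $V=\sum_ts_t$. Let $K\ge\ln2$ with $K+L\le T$, and let $\eta^*=K/(8\Psi(K))$. Then $\eta^*\le\frac18$.*

*Suppose further that*
$$R\le U+\eta V+CK/\eta\tag{7}$$
*for a bounded random variable $U$ and constants $C\geq0$ and $\eta\in[\eta^*/2,\eta^*]$. If $L=\ln\frac1\delta$, then with probability at least $1-\delta/2$,*
$$R\le2U_++(5+32C)\Psi(K).$$
*If $L=0$, then $\mathbb E[R]\le2(\mathbb E[U])_++(5+32C)\Psi(K)$.*

*Proof.* Let $v=v(K)$, $\Delta=\sqrt{v(K+L)/T}$ and $\gamma=\Delta/(4v)$. Since $v\ge(K+L)/T$, we have $\gamma\le\frac14$. Direct substitution gives
$$B\Delta^\kappa=v,\qquad16\gamma^2Tv=K+L,\qquad\eta^*\le\gamma/2 .$$
Hence $Bm_t^\kappa=v(m_t/\Delta)^\kappa\le v+m_t/(4\gamma)$.

The variable $y=\gamma^2s_t-\gamma x_t$ satisfies $y\le1$ and $y^2\le3\gamma^2s_t$. From $e^y\le1+y+y^2$ we obtain
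$$\mathbb E_{t-1}[e^y]\le1-\gamma m_t+4\gamma^2Bm_t^\kappa\le e^{4\gamma^2v}.$$
Iterating over the rounds, $\mathbb E\exp(\gamma^2V-\gamma R-4\gamma^2Tv)\le1$. By Markov's inequality, with probability at least $1-\delta/2$ the exponent is at most $L+\ln2\le16\gamma^2Tv$. On this event
$$V\le20Tv+R/\gamma .$$
By Jensen's inequality, the same bound holds in expectation. Inserting it in (7) gives $(1-\eta/\gamma)R\le U+(\frac52+16C)\Psi(K)$, and $1-\eta/\gamma\ge\frac12$. ∎

### 4.3 Upper Bounds

*Proof of Theorem 3.* Take $x_t=\mathbb E_{k\sim w_t}[x_t^k]$ in the Hedge setting and $x_t=x_t^{w_t}$ in OCO. Take $s_t=x_t^2$ and $K=K_T$. The moment assumptions of Lemma 7 follow from Condition 1, with Jensen's inequality in the Hedge setting.

If $K+L\le T$, then $\sqrt{VK}+K\le\eta^*V+K/\eta^*$, so the lemma applies with $U=0$ and $C=1$. Otherwise (F2) gives $R\le\min\{T,\sqrt{TK}+K\}\le2\sqrt{TK}\le2\Psi(K)$. ∎

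*Upper bound in Theorem 2(a).* Use the same $x_t$, with $s_t=\mathbb E_{k\sim w_t}[(x_t^k)^2]$ and $K=\ln N$. The variance in (3) is at most $s_t$, so
$$R\le2\sqrt{VK}+5K\le7\sqrt{TK}.$$
By (F2) this suffices if $K+L>T$. Otherwise the first inequality also gives (7) with $U=0$, $\eta=\eta^*$ and $C=2$. ∎

For OCO we combine two learners. The first is MetaGrad with a different tuning (Appendix C).

**Lemma 8.** *Let $\eta_j=2^j/(8\sqrt T)$ for the integers $j\ge0$ with $2^j\le\sqrt T$. There is a learner that satisfies, on every sequence and for all such $j$ and all $u\in\mathcal U$,*
$$\tilde R_T^u\le17\sqrt T\qquad\text{and}\qquad\tilde R_T^u\le\eta_jV_T^u+\frac{2d+2d\ln(1+2^j/d)}{\eta_j}.$$

The second learner, and the combination, work with the loss differences $y_t^u=\ell_t(u)-\ell_t(u^*)$. These inherit the Bernstein condition (Appendix D).

**Lemma 9.** *Under Condition 1, $\mathbb E_{t-1}[(y_t^u)^2]\le36B\,(\mathbb E_{t-1}[y_t^u])^\kappa$ for all $u\in\mathcal U$.*

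The second learner has no tuning parameter (Appendix E).

**Lemma 10.** *Let the losses be i.i.d. and satisfy Condition 1. Let $\hat u_n$ be the mean of the density on $\mathcal U$ proportional to $\exp(-\sum_{t\le n}\ell_t(u))$. Then for $n\ge1$,*
$$\mathbb E\big[\ell_{n+1}(\hat u_n)-\ell_{n+1}(u^*)\big]\le540\,(Bd/n)^{\frac1{2-\kappa}}.$$

*Upper bounds in Theorem 2(b) and (c).* Let $K=d\Lambda$, and consider the learner of Lemma 8. If $\Psi(K)\ge\sqrt T$, its worst-case bound gives (b).

Otherwise $\Lambda>1$, and $K+L<T$ by (F2). The number $8\sqrt T\eta^*=K\sqrt T/\Psi(K)$ is at least $1$. It is at most $\sqrt T$ by Lemma 7, and at most $d\Lambda e^{\Lambda-1}\le de^{2\Lambda-2}$ by (F3). So some $\eta_j$ lies in $[\eta^*/2,\eta^*]$, and for this $j$ we have $\ln(1+2^j/d)\le2\Lambda-1$. Lemma 7 with $x_t=x_t^{w_t}$, $s_t=x_t^2$, $U=0$ and $C=4$ now bounds the regret by $133\Psi(K)$, in expectation or with probability $1-\delta/2$.

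Next let the losses be i.i.d., with $\kappa<1$ and $m=\frac1{1-\kappa}$. By Lemma 10, playing $\hat u_{t-1}$ has expected regret at most $1+1080\,m\Psi_0(d)$. This is $O(\Psi_0(dm))$, because $\Psi_0(dm)/\Psi_0(d)=m^{m/(m+1)}\ge m/2$.

Finally, run AdaHedge with these two learners as experts, and play the weighted average of their points. Subtracting the smaller of their two losses puts the expert losses in $[0,1]$. By (3) and convexity, the regret is $O(\sqrt T)$ on every sequence.

Let $x_t$ and $s_t$ be the weighted averages of $y_t^u$ and $(y_t^u)^2$ over the two points. Let $U$ be the regret to $u^*$ of either learner. Convexity and (3) give
$$R_T^{u^*}\le R\le U+2\sqrt{V\ln2}+5\ln2 .$$
By Lemma 9 and Jensen's inequality, the moment assumptions of Lemma 7 hold with $36B$ in place of $B$. Apply that lemma with $K=\ln2$ and $C=2$, or apply (F2) if $\ln2+L>T$. We get $R\le2U_++O(\Psi(1))$ with probability $1-\delta/2$, and $\mathbb E[R]\le2(\mathbb E[U])_++O(\Psi_0(1))$. Thus the combination inherits the bounds of both learners. ∎

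### 4.4 From Expectation to Tails

For $1\le K\le T$ define
$$\epsilon_L=\tfrac12\min\Big\{1,\sqrt{(K+L)/T}\Big\},\qquad\text{so that}\qquad\epsilon_0=\tfrac12\sqrt{K/T}.$$
The bias $\epsilon_0$ is too small to learn. The larger bias $\epsilon_L$ permits a larger amplitude under the Bernstein condition. The next lemma lets us exploit both.

**Lemma 11.** *Consider the example of Section 3.1 or 3.3. Let $Z=\sum_tZ_t$, where $Z_t$ is a fixed function of $\theta$, the seed, and the indices and signs up to round $t$. Assume that under $\mathbb P_{\epsilon_0}$:*

- *given $\theta$, the seed and the earlier rounds, $Z_t$ has mean in $[0,2\epsilon_0]$ and second moment at most $36$;*
- *$\mathbb E_{\epsilon_0}[Z]\ge\sqrt{TK}/120$.*

*Then $\mathbb P_{\epsilon_L}\big(Z\ge\sqrt{TK}/240\big)>\delta$ for all $\delta\le\delta_0$, where $\delta_0>0$ is universal.*

*Proof.* Splitting $Z$ into its conditional means and a martingale gives
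$$\big(\mathbb E_{\epsilon_0}[Z^2]\big)^{1/2}\le2\epsilon_0T+6\sqrt T\le7\sqrt{TK}.$$
Let $A=\{Z\ge\sqrt{TK}/240\}$. By Cauchy–Schwarz, $\frac1{120}\le\frac1{240}+7\sqrt{\mathbb P_{\epsilon_0}(A)}$. Hence $\mathbb P_{\epsilon_0}(A)\ge1680^{-2}$.

Given $\theta$ and the indices, there are at most $2T$ independent signs. Each has mean $\epsilon b$ for some $|b|\le1$ that does not depend on $\epsilon$. Under $\epsilon_L$, its likelihood ratio of $\epsilon_0$ to $\epsilon_L$ has second moment
$$1+\frac{(\epsilon_L-\epsilon_0)^2b^2}{1-\epsilon_L^2b^2}\le1+\frac L{3T}.$$
By Cauchy–Schwarz again, $\mathbb P_{\epsilon_0}(A)^2\le e^{2L/3}\,\mathbb P_{\epsilon_L}(A)$. So $\mathbb P_{\epsilon_L}(A)\ge1680^{-4}\delta^{2/3}$, which exceeds $\delta$ for all small enough $\delta$. ∎

### 4.5 Tuning the Examples

*Lower bound in Theorem 2(a).* In Section 3.1 take
$$K=p=\min\{\lfloor\log_2N\rfloor,T\}\ge\tfrac12\ln N,\qquad a=\min\big\{1,(B\epsilon_L^\kappa)^{\frac1{2-\kappa}}\big\}.$$
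By Lemma 4, the environment with bias $\epsilon_L$ is $(B,\kappa)$-Bernstein. Moreover, $a\sqrt{Tp}\ge\frac12\min\{\sqrt{Tp},\Psi(p)\}$, which has the claimed order by (F1).

For $L=0$, Lemma 4 finishes the proof. For quantiles, apply Lemma 11 to $Z=R_T^\theta/a$. Its terms lie in $[-1,1]$, and the other hypotheses follow from Lemma 4 and its proof. ∎

*Lower bound in Theorem 2(b).* Let $\rho=\min\{\sqrt T,\Psi(d\Lambda)\}$ and $c=\frac1{8000}$. Choose
$$p=\min\{\lceil d/2\rceil,T\},\qquad J=\lceil\Lambda/2\rceil,\qquad K=pJ,\qquad a=\frac{c\rho}{\sqrt{TK}} .$$
We have $K\le T$. Indeed, $J=1$ if $\Lambda=1$, and otherwise $K\le d\Lambda\le T$ by (F3). The flat domain embeds in $\mathbb R^d$, and so does the lifted domain when $d\ge2$.

We check (6) with $\epsilon=\epsilon_L$. By (F1) and (F3), $\rho\le\Lambda e^{1-\Lambda}\sqrt T$. Therefore
$$4^Ja\sqrt p\le4\cdot2^\Lambda c\,\Lambda e^{1-\Lambda}\le14c\le\tfrac1{200}.$$
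If $K+L\ge T$, then $\epsilon_L=\frac12$ and $a^{2-\kappa}\le c$, which gives the second part of (6). Otherwise $p<T$, so $K\ge d\Lambda/4$ and $\rho\le4\Psi(K)$. It follows that
$$a\le4c\sqrt{v(K)}=4c\big(B(2\epsilon_L)^\kappa\big)^{\frac1{2-\kappa}},$$
so $a^{2-\kappa}\le8cB\epsilon_L^\kappa$, as required.

Since $n\le2T/J$, we have $\epsilon_0^2n/p\le\frac12$. Summing Lemma 6 over the rounds yields
$$\mathbb E_{\epsilon_0}\sum_t\big(\ell_t(w_t)-\ell_t(u^*)\big)\ge\frac{a\epsilon_0T}{60}=\frac{a\sqrt{TK}}{120}=\frac{c\rho}{120}.\tag{8}$$
With $L=0$ and the flat version, this is the bound in expectation.

For quantiles use the lifted version. In stage $j$, the affine maps $z_j$ and $\tau_j$ both vanish at $o=(\mu_j,\|\mu_j\|^2)\in\mathcal U$. Write $\tau=\tau_j(w_t)$. Put $w_t'=w_t$ if $\tau\le1$, and $w_t'=o+(w_t-o)/\tau$ otherwise. In the second case $\tau_j(w_t')=1$, so $|\ell_t(w_t')|\le a(\frac12+\sqrt p)$, and
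$$\ell_t(w_t)=\tau\,\ell_t(w_t')+2a\sqrt p\,(\tau-1)\ge\ell_t(w_t').$$
Thus $R_T^{u^*}\ge aZ$ on every sequence, where $Z_t=(\ell_t(w_t')-\ell_t(u^*))/a$.

The point $w_t'$ is of the form allowed in Lemma 6, so (8) applies to it. Since $\tau_j(w_t')\le1$, equations (9) and (10) of Appendix A apply with $D\le4$. They show that under $\mathbb P_{\epsilon_0}$ the term $Z_t$ has conditional mean in $[0,2\epsilon_0]$ and conditional second moment at most $36$. Lemma 11 now gives $\mathbb P_{\epsilon_L}(R_T^{u^*}\ge c\rho/240)>\delta$. ∎

*Lower bound in Theorem 2(c).* If $\Lambda_0=1$, the preceding construction has $J=1$ and is i.i.d. Otherwise let $m=\min\{\Lambda_0,\frac1{1-\kappa}\}$ and $q=e^{m-1}$. Use the flat version with
$$p=d,\qquad J=1,\qquad\epsilon=\frac q2\sqrt{\frac dT},\qquad a=c\big(B(2\epsilon)^\kappa\big)^{\frac1{2-\kappa}}=\frac{c\,q^\beta\,\Psi_0(d)}{\sqrt{Td}}.$$
By (F3), $\epsilon\le\frac12$ and $4a\sqrt d\le4c$. Also $a^{2-\kappa}\le2cB\epsilon^\kappa$, so (6) holds. By Lemma 6, the expected regret is at least
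$$\frac{a\epsilon}{40}\int_0^T\frac{\mathrm ds}{1+s\epsilon^2/d}=\frac c{20}\,q^{\beta-1}\ln\Big(1+\frac{q^2}4\Big)\Psi_0(d).$$
Since $1-\beta\le2(1-\kappa)$, we have $q^{\beta-1}\ge e^{-2}$. Also $\ln(1+q^2/4)\ge\frac14\ln(2q)\ge m/8$. The regret is therefore at least a universal multiple of $m\Psi_0(d)\ge\Psi_0(dm)$. ∎

## 5 Conclusion

We have identified which parts of the fast rates of Koolen et al. (2016) can be improved. MetaGrad's logarithm cannot be removed under their assumptions. For $\kappa<1$ it can be removed when the losses are i.i.d., with no loss of adversarial robustness. The confidence term improves to $(\ln\frac1\delta)^{\kappa/(4-2\kappa)}$ and no further.

We have not determined the exact OCO quantiles for $d=1$ or for i.i.d. losses. Also, our i.i.d. learner uses the whole loss function, as the protocol permits. We do not know whether one gradient per round suffices for the rate in Theorem 2(c).

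## Appendix A. Proof of Lemma 5

In both versions $\|\nabla\tau_j\|\le2/r_j^2$ and $\|\nabla z_j^i\|=\sqrt p/r_j$. So the subgradients of (5) have norm at most $6a\sqrt p/r_J^2=24\cdot4^Ja\sqrt p\le\frac18$.

Fix $\theta$, a round in stage $j$ and a point $u$. Write $z,\tau$ for $z_j(u),\tau_j(u)$, and $z_*,\tau_*$ for their values at $u^*$. Then $\tau\ge\|z\|^2/p$ and $\tau_*=\|z_*\|^2/p\le1$. Hence $D:=\tau-\frac2p\langle z_*,z\rangle+\tau_*$ satisfies
$$\|z-z_*\|^2/p\ \le\ D\ \le\ (1+\sqrt\tau)^2.\tag{9}$$
The loss difference is $y:=\ell_t(u)-\ell_t(u^*)=af+W$, where
$$f=\tfrac12\zeta_t(\tau-\tau_*)-\xi_t(z^{i_t}-z_*^{i_t}),\qquad W=2a\sqrt p\,(\tau-1)_+ .$$
We have $\tau-\tau_*=D+\frac2p\langle z_*,z-z_*\rangle$, and the last term is at most $2\sqrt D$ in absolute value. It follows that
$$\mathbb E[f]=\tfrac12\epsilon D,\qquad\big(\mathbb E[f^2]\big)^{1/2}\le\tfrac12D+2\sqrt D.\tag{10}$$
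Neither (9) nor (10) uses (6). They show that $X:=\mathbb E[y]=\frac12a\epsilon D+W\ge0$, so $u^*$ is optimal.

Suppose first that $\tau\le4$. Then $D\le9$, and
$$\mathbb E[f^2]\le\tfrac{49}4D\le111\,(D/9)^\kappa\le111\,\big(X/(a\epsilon)\big)^\kappa .$$
Using (6) and $W\le X\le\frac18$, we get
$$\mathbb E[y^2]\le2a^2\mathbb E[f^2]+2W^2\le\tfrac B4X^\kappa+\tfrac14X.\tag{11}$$

Suppose next that $\tau>4$. Then
$$|f|\le\tfrac\tau2+\sqrt{p\tau}+1\le\tfrac54\sqrt p\,\tau\le2\sqrt p\,(\tau-1).$$
So $0\le y\le\frac18$ surely, and $\mathbb E[y^2]\le X/8$. The final bound in (11) holds in this case too.

The excess loss $x=x_t^u$ satisfies $0\le x-y\le\frac14$, by convexity and the gradient bound. Consequently
$$\mathbb E[x^2]\le2\mathbb E[y^2]+\tfrac12\mathbb E[x-y]\le\tfrac B2X^\kappa+\tfrac12\mathbb E[x]\le B\,(\mathbb E[x])^\kappa,$$
where the last step uses $X\le\mathbb E[x]\le1\le B$. ∎

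## Appendix B. Proof of Lemma 6

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let a smooth family of positive probability mass functions on a finite set be indexed by $b\in[-1,1]$, with Fisher information at most $I$. Under the prior density $\cos^2(\pi b/2)$, every estimator of $b$ has mean squared error at least $1/(\pi^2+I)$. The uniform density is at least half of this prior density. So under the uniform prior the error is at least $1/(2\pi^2+2I)$.

Fix a coordinate $i$. Condition on $Q_j$, the other coordinates of $\theta$, and the seed. Then $b=z_j^i(u^*)$ is uniform on $[-1,1]$.

An earlier round in stage $j-l$ selects coordinate $i$ with probability $1/p$. In that case its sign $\xi$ has a mean that lies in $[-\frac12,\frac12]$ and is affine in $b$ with slope $2^{-l}\epsilon$. Nothing else in the round depends on $b$. So the round has Fisher information at most $\frac4{3p}4^{-l}\epsilon^2$.

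Each stage contains at most $k=\min\{t-1,n\}$ earlier rounds. Summing over $l\geq0$ gives $I\le2\epsilon^2k/p$. Therefore
$$\mathbb E_\epsilon\big[(z_j^i(w_t)-z_j^i(u^*))^2\big]\ge\frac1{20(1+\epsilon^2k/p)} .$$
By (9) and (10), the expected loss difference is at least $a\epsilon/2$ times the average of this quantity over $i$. ∎

## Appendix C. Proof of Lemma 8

The algorithm and argument are those of MetaGrad, whose components run Online Newton Step (Hazan, Agarwal and Kale, 2007). Only the tuning differs. Reserving one component for the worst case follows Wang, Lu and Zhang (2019).

Let $g_t=\nabla\ell_t(w_t)$. Set $\alpha_0=1$, and $\alpha_j=d$ for $j\ge1$. Define
$$f_t^j(u)=\eta_j\langle u-w_t,g_t\rangle+\eta_j^2\langle u-w_t,g_t\rangle^2,\qquad A_t^j=\alpha_jI+2\eta_j^2\sum_{s\le t}g_sg_s^\top .$$
Component $j$ starts at any $w_1^j\in\mathcal U$. Its next point $w_{t+1}^j$ is the projection of $w_t^j-(A_t^j)^{-1}\nabla f_t^j(w_t^j)$ onto $\mathcal U$ in the $A_t^j$-norm. The learner plays
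$$w_t=\frac{\sum_jq_t^j\eta_jw_t^j}{\sum_jq_t^j\eta_j},\qquad q_t^j=2^{-j-1}\exp\Big(-\sum_{s<t}f_s^j(w_s^j)\Big).$$

For $y\ge-\frac12$ we have $e^{y-y^2}\le1+y$. With the definition of $w_t$, this gives $\sum_jq_{t+1}^j\le\sum_jq_t^j\le1$. Hence $-\sum_tf_t^j(w_t^j)\le(j+1)\ln2$.

Fix $j$, and omit it from $f$, $A$, $\eta$ and $\alpha$. Expanding the quadratic $f_t$ and using the projection inequality gives
$$f_t(w_t^j)-f_t(u)\le\tfrac12\|w_t^j-u\|_{A_{t-1}}^2-\tfrac12\|w_{t+1}^j-u\|_{A_t}^2+\tfrac12\|\nabla f_t(w_t^j)\|_{A_t^{-1}}^2 .$$
The gradient is $\eta g_t$ times a scalar of absolute value at most $\frac54$. So the last term is at most
$$\eta^2g_t^\top A_t^{-1}g_t\le\tfrac12\ln\frac{\det A_t}{\det A_{t-1}}.$$
Sum over $t$, bound the determinant through the trace, and add the bound on $-\sum_tf_t(w_t^j)$. The result is
$$\eta_j\tilde R_T^u-\eta_j^2V_T^u\le(j+1)\ln2+\frac{\alpha_j}2+\frac d2\ln\Big(1+\frac{4^j}{32\alpha_jd}\Big).$$

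For $j=0$ the right side is at most $2$. This gives the second claim for $j=0$, and with $V_T^u\le T$ it gives $\tilde R_T^u\le17\sqrt T$. For $j\ge1$, use $(j+1)\ln2=\ln(2d)+\ln(2^j/d)\le d+\ln(1+2^j/d)$ and $1+4^j/d^2\le(1+2^j/d)^2$. ∎

## Appendix D. Proof of Lemma 9

Condition on the past and omit $t$. Let $X=\mathbb E[y^u]\in[0,1]$ and $\bar u=(u+u^*)/2$. Convexity gives
$$y^{\bar u}\le x^{\bar u}\le y^u-y^{\bar u}.$$
Since $\mathbb E[y^{\bar u}]\ge0$, it follows that $\mathbb E[x^{\bar u}]\le X$.

Let $\phi\in[-1,1]$ be any random variable with $\phi\le2y^{\bar u}$ and $\mathbb E[\phi]\ge0$. Then $2x^{\bar u}-\phi$ lies in $[0,2]$ and has mean at most $2X$. By Condition 1 at $\bar u$,
$$\mathbb E[\phi^2]\le8\,\mathbb E[(x^{\bar u})^2]+2\,\mathbb E[(2x^{\bar u}-\phi)^2]\le8BX^\kappa+8X\le16BX^\kappa.\tag{12}$$
Now take $\phi=2y^{\bar u}$. The difference $y^u-\phi$ lies in $[0,2]$ and has mean at most $X$. So $\mathbb E[(y^u)^2]\le32BX^\kappa+4X\le36BX^\kappa$. ∎

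## Appendix E. Proof of Lemma 10

We combine Catoni's (2007) localized prior with a device of Carmon, Livni and Yehudayoff (2023), who split a convex loss into a linear part and a nonnegative remainder.

Passing to the affine hull can only reduce $d$, so assume that $\mathcal U$ has nonempty interior and $u^*=0$. Let $X(u)=\mathbb E[y_t^u]$ and $\lambda=(Bd/n)^{\frac1{2-\kappa}}$. The claim is trivial if $\lambda\ge1$. So assume $\lambda<1$, which implies $d/n\le\lambda$.

Extend the losses to convex $1$-Lipschitz functions on $\mathbb R^d$. By optimality, the expected loss has a subgradient $\bar g$ at $0$ with $\langle\bar g,u\rangle\ge0$ on $\mathcal U$. Every subgradient of an expectation of such functions is the expectation of a measurable selection of subgradients (Bertsekas, 1973). So there are i.i.d. vectors $g_t\in\partial\ell_t(0)$ with mean $\bar g$. Put $S=\sum_{t\le n}(g_t-\bar g)$, and write
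$$Y(u):=\sum_{t\le n}y_t^u=\langle S,u\rangle+\sum_{t\le n}b_t(u),\qquad b_t(u)=y_t^u-\langle g_t,u\rangle+\langle\bar g,u\rangle .$$

*The linear part.* Let $\Sigma$ be the covariance matrix of $g_t$. Applying (12) to $\phi=\langle g_t,u\rangle$ gives $u^\top\Sigma u\le16BX(u)^\kappa$. Almost surely $S$ lies in the range of $\Sigma$. With $\Sigma^+$ the pseudoinverse, $\chi=(S^\top\Sigma^+S/(nd))^{1/2}$ satisfies $\mathbb E[\chi^2]\le1$. Cauchy–Schwarz gives, simultaneously for all $u\in\mathcal U$,
$$|\langle S,u\rangle|\le4\chi n\lambda\Big(\frac{X(u)}\lambda\Big)^{\kappa/2}\le4\chi n\Big(\lambda+\sqrt{\lambda X(u)}\Big)\le\frac{nX(u)}{10}+H,$$
where $H=(4\chi+40\chi^2)n\lambda$ has mean at most $44n\lambda$.

*The remainder.* The variable $b_t(u)$ lies in $[0,3]$ and has mean $X(u)$. Since $e^{-b}\le1-0.3b$ on $[0,3]$, we get $\mathbb E[e^{-\sum_tb_t(u)}]\le e^{-0.3nX(u)}$. Define
$$F(\sigma)=\int_{\mathcal U}e^{-\sigma X(u)}\,\mathrm du,\qquad M=\int_{\mathcal U}e^{nX(u)/5-\sum_tb_t(u)}\,\mathrm du .$$
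Then $\mathbb E[M]\le F(n/10)$.

*Localization.* Let $\nu$ be the distribution with density $e^{-nX/10}/F(n/10)$. We use a standard bound for log-concave measures (cf. Kalai and Vempala, 2006). Because $X$ is convex with $X(0)=0$, the function
$$\sigma^dF(\sigma)=\int_{\sigma\mathcal U}e^{-\sigma X(u/\sigma)}\,\mathrm du$$
is nondecreasing. Its logarithmic derivative at $\sigma=n/10$ therefore gives $\mathbb E_\nu[X]\le10d/n$. Also, by Jensen's inequality and $X\ge0$,
$$\int_{\mathcal U}e^{-Y}\ge F(n/10)\,e^{-\mathbb E_\nu[Y]}.$$

Apply Jensen's inequality once more, now under the density proportional to $e^{-Y}$:
$$\frac n{10}X(\hat u_n)\le\ln\frac{\int_{\mathcal U}e^{nX/10-Y}}{\int_{\mathcal U}e^{-Y}}\le H+\ln\frac M{F(n/10)}+\mathbb E_\nu[Y].$$
The distribution $\nu$ does not depend on the sample. So the three terms on the right have expectations at most $44n\lambda$, $0$ and $10d$. We conclude that $\mathbb E[X(\hat u_n)]\le440\lambda+100d/n\le540\lambda$. ∎
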